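# How Many Known Classes Does Discovery Take? A Vertex Cover Law for Spectral Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Novel class discovery uses labeled known classes to reveal unlabeled novel ones. The spectral theory of Sun, Shi, Liang and Li evaluates a given set of known classes, but does not say how many are needed. We answer this question for their loss, NSCL, and their measure of success, the regression residual. Suppose that a nuisance attribute with many values dominates the augmentation graph, and join two novel classes whenever they share a value. We prove that the number of known classes needed for a vanishing residual is the vertex cover number of this graph. More generally, we give a combinatorial formula for the limiting optimal residual with any budget of known classes. The lower bound allows arbitrary known classes and assumes no eigengap. Over all connected graphs with $c$ balanced novel classes, the minimax normalized residual with $m<c$ known classes is exactly $1-(m+1)/c$.

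## 1. Introduction

A contrastive learner may organize unlabeled images by the wrong attribute, grouping them by shape when the classes of interest are colors. Novel class discovery (NCD) tries to correct this with labeled data from other classes. Sun et al. (2023a) made the effect precise through the NCD Spectral Contrastive Loss (NSCL). In their example, the unlabeled objects have two colors and two shapes, and one known class of red cylinders makes the representation encode color.

That example leaves the scaling open. With a hundred colors, we might need one known class for each. Alternatively, a few well-designed classes might suffice, since even one changes every degree in the graph and can move every eigenvector. We therefore ask:

> ***How many known classes are needed, and which novel classes should they resemble?***

The answer depends on which novel classes can be mistaken for each other. Call two colors *confusable* if some shape occurs in both. When shapes dominate the graph, the best strategy is to choose a set of colors meeting every confusable pair, and to supply one known class resembling each chosen color. The other colors then emerge without known classes of their own. In the limit of many shapes, no other design does better.

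Our **main contributions** are:

1. We prove a lower bound on the NSCL residual that holds for every choice of $m$ known classes (Theorem 5.1).
2. We construct known classes that match it (Theorem 5.2). This gives the vertex cover law and shows that computing the optimal residual is NP-hard.
3. We determine the exact minimax residual for every fixed choice of loss weights and every embedding dimension larger than $m$ (Theorem 5.4).

## 2. Related Work

**Theory of novel class discovery.** Our framework and the idea of a color–shape example come from Sun et al. (2023a). They characterize zero residual through the eigenvectors of the joint graph, once the known classes have been chosen. Sun et al. (2023b) expand a K-means measure to first order in the weight of the labeled data. Li et al. (2022; 2023) study empirically which labeled sets help. To our knowledge, no earlier work determines the best residual over all choices of known classes.

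**Spectral contrastive learning.** HaoChen et al. (2021) introduced the spectral loss and its augmentation graph. Saunshi et al. (2022) showed that guarantees based on the graph alone can be vacuous when it splits into many components. Our hard instances exploit the same obstruction. We measure how much of it labels can remove.

**Low-rank updates and rounding.** Estimates for the movement of spectral subspaces usually need a gap at the cutoff. This includes the general bounds of Davis and Kahan (1970) and the low-rank analyses of Gebert (2017) and Beckermann et al. (2020). Our graphs can have arbitrarily small gaps, so we use the nonnegativity of augmentation probabilities instead. We also use three standard tools: the ground-state transform, symmetric matrix scaling (Sinkhorn, 1964; Marshall and Olkin, 1968), and determinantal sampling (Lyons, 2003). The last has been used to select coordinates from a subspace by, for example, Belhadji et al. (2018).

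## 3. Setup

**Data setup.** Let $\mathcal X_u$ be the set of all augmented views of unlabeled images, and let $N=|\mathcal X_u|$. We assume that these views are equally likely. Each has a novel class, or *color*, $y(x)\in\{1,\dots,c\}$. Color $a$ has $n_a\ge1$ views and indicator vector $y_a$. Write $Y=[y_1,\dots,y_c]$.

There are $m$ known classes. Let $\mathcal X_l$ be the finite set of views produced only by labeled images. NSCL depends on known class $i$ only through the distribution $\pi_i$ of its views, which we allow to be any probability vector on $\mathcal X_u\cup\mathcal X_l$.

**Learning goal.** We fix the unlabeled data and their augmentations, and choose the known classes so that a linear map of the learned features fits $Y$. The choice may use full knowledge of the novel labels. Our lower bounds therefore apply to every procedure for collecting known classes.

## 4. Two Graphs for Novel Class Discovery

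### 4.1 The Augmentation Graph

Let $\mathcal P_u$ be the distribution of unlabeled images and $\mathcal T$ the augmentation. The matrix

$$S_{xx'}=N\,\mathbb E_{\bar x\sim\mathcal P_u}\,\mathcal T(x|\bar x)\mathcal T(x'|\bar x)$$

is symmetric, stochastic and positive semidefinite. We extend it by zero to $\mathcal X_l$.

Let $\rho=\alpha/\beta>0$ be the ratio of the labeled and unlabeled weights in NSCL, and put $\mu_i=\rho N\pi_i$. Up to a scalar, the adjacency matrix and degrees of Sun et al. (2023a) are

$$A=S+\frac1{\rho N}\sum_{i}\mu_i\mu_i^\top,\qquad w=\mathbf 1_{\mathcal X_u}+\sum_{i}\mu_i .$$

With $\Lambda=\operatorname{diag}(w)^{-1/2}$, the normalized adjacency matrix is

$$\dot A=\Lambda A\Lambda=B+GG^\top,\qquad B=\Lambda S\Lambda, \tag{1}$$

where $G$ has the $m$ columns $g_i=\Lambda\mu_i/\sqrt{\rho N}$. The eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\dot A$ lie in $[0,1]$, so $\|G\|\le1$.

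Minimizing NSCL in dimension $k<N$ yields the top $k$ eigenvectors $V^*$ of $\dot A$, up to scaling and rotation (Sun et al., 2023a, Theorem 4.1). Let $U^*$ consist of the rows of $V^*$ in $\mathcal X_u$. All our bounds hold however ties between eigenvalues are broken.

### 4.2 The Confusion Graph

Let $\mathcal X_u$ also be partitioned into *shapes*, and let $n_{Ca}$ count the views with shape $C$ and color $a$. The **confusion graph** has the colors as vertices. It joins $a\ne b$ when $n_{Ca}n_{Cb}>0$ for some $C$.

**Definition 4.1.** For $0\le m<c$, the *uncovered mass* is

$$\nu_m=\frac1N\min_{\substack{J\subset\{1,\dots,c\}\\|J|=m}}\ \sum_C\Big(\sum_{a\notin J}n_{Ca}-\max_{a\notin J}n_{Ca}\Big). \tag{2}$$

Thus we discard $m$ colors and count the errors made in predicting the remaining colors from shape. In particular, $\nu_m=0$ exactly when the confusion graph has a vertex cover of size $m$.

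## 5. Theoretical Analysis

### 5.1 Theoretical Setup

**Optimal residual.** Sun et al. (2023a) measure discovery by the residual $\mathcal R(U^*)$. Their Lemma 5.1 bounds the number of linear probing errors by $2\mathcal R(U^*)$. We study its best possible value:

$$\mathcal R(U^*)=\min_M\|Y-U^*M\|_F^2,\qquad \mathrm{OPT}_m=\inf_{\pi_1,\dots,\pi_m}\frac{\mathcal R(U^*)}N .$$

**Structural conditions.** We use the following conditions where indicated.

- **(A1)** $S_{xx}>1-\epsilon$ for all $x\in\mathcal X_u$, where $0<\epsilon\le1/4$.
- **(A2)** $S_{xx'}\ge\tau_s/|C|$ for all $x,x'$ in the same shape $C$, where $\tau_s>0$.
- **(A3)** Each row of $S$ has mass at most $\tau$ outside its own shape.
- **(A4)** Every shape satisfies $|C|\le pN$, and $\sum_{x'\in C}S_{xx'}\le p$ for $x\notin C$.
- **(A5)** $S_{xx'}\ge\tau_c/n_a$ for all $x,x'$ of the same color $a$, where $0<\tau_c\le\epsilon$.
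- **(A6)** Each row has mass at most $\tau_0$ on views that differ from it in both color and shape.

### 5.2 An Illustrative Example

**Data design.** In the *color–shape model*, the unlabeled images are the elements of $\mathcal X_u$, drawn uniformly, and the counts $n_{Ca}$ are arbitrary. With probability $\tau_s>0$, augmentation resamples uniformly within the shape. With probability $\tau_c>0$, it resamples uniformly within the color. Otherwise it leaves the image unchanged. We take $\tau_s+\tau_c\le1/8$.

Here $S=\mathcal T^2$. Considering the two steps separately gives (A1)–(A6) with

$$\epsilon=2(\tau_s+\tau_c),\qquad \tau=2\tau_c,\qquad \tau_0=2\tau_s\tau_c,\qquad p=\max_{C,a}\frac{n_{Ca}}{n_a}. \tag{3}$$

**Three datasets.** Take four colors. Let each shape contain two views of different colors, and let each permitted pair of colors occur in equally many shapes.

| Permitted pairs | $\nu_0$ | $\nu_1$ | $\nu_2$ | $\nu_3$ |
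|---|---|---|---|---|
| 12, 13, 14 | 1/2 | 0 | 0 | 0 |
| 12, 34 | 1/2 | 1/4 | 0 | 0 |
| all six | 1/2 | 1/4 | 1/12 | 0 |

**Main takeaway.** Shape predicts color equally well in all three datasets. Yet the results below show that they need one, two and three known classes, respectively. The first extends to a star on any number of colors, all of which are recovered with one known class.

### 5.3 Main Theory

We begin with the limit on what any known classes can do.

**Theorem 5.1 (Lower bound).** *Assume (A1)–(A4), let $0\le m<c$, and put $\Xi=(1+m\rho)(1+\rho^{-1/2})$. Every choice of $m$ known classes satisfies*

$$\frac{\mathcal R(U^*)}N\ \ge\ \nu_m-4\sqrt{\frac{\tau}{\tau_s}}-\frac{13\,\Xi\,(kp)^{1/8}}{\sqrt{\tau_s}} .$$

**Interpretation of Theorem 5.1.** The first error term is small when edges within shapes dominate edges between them. The second vanishes as the shapes become small and numerous.

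Counting the rank of $GG^\top$ does not prove the theorem. Without an eigengap, a low-rank update can rotate many eigenvectors. The change in $\Lambda$ can have full rank, and restricting to $\mathcal X_u$ can magnify small components of an eigenvector.

The proof has three steps. First, all but $m$ directions of the representation have almost minimal energy on nearly every shape. This uses the nonnegativity of the $\pi_i$. Second, those directions place the views of each shape near a single line, whatever the degrees are. Third, a rounding argument shows that exempting $m$ arbitrary directions of label space is no better than exempting $m$ individual colors. Details are in Appendices A and B.

The next theorem shows that the bound is attained.

**Theorem 5.2 (Matching constructions).** *Assume (A1), (A5) and (A6).*

*(a) If $1\le m<c$ and $k\ge c$, then*

$$\mathrm{OPT}_m\le\nu_m+6\Big(\frac{\tau_0+5\rho^{-1/4}}{\tau_c}\Big)^{1/2}.$$

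*(b) If $0\le m<c$ and $k\ge c+2$, then*

$$\mathrm{OPT}_{m+2}\le\nu_m+6\Big(\frac{\tau_0+6\epsilon^2/\min(\rho,1)}{\tau_c}\Big)^{1/3}.$$

**Interpretation of Theorem 5.2.** In (a), each known class resembles one color of an optimal set $J$ in (2). It creates a feature for that color. It also raises the degrees of that color's views, which suppresses their normalized edges to other colors. This second effect releases the colors outside $J$. Part (b) avoids large $\rho$ at the cost of two more known classes. The proofs are in Appendix D.

**Corollary 5.3 (Vertex cover law).** *In the color–shape model, let $1\le m<c\le k$ and $\delta>0$. Take $\tau_s$ and $\tau_c/\tau_s$ small enough in terms of $\delta$. Then take $\rho$ large enough, and finally $p$ small enough. For every table of counts with this $p$,*

$$|\mathrm{OPT}_m-\nu_m|\le\delta .$$

*Each threshold is polynomial in the preceding parameters and their inverses.*

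*Proof.* Substitute (3) into Theorems 5.1 and 5.2(a). ∎

**Implications.** Suppose the confusion graph has vertex cover number $m^*\ge1$, and that each edge $ab$ satisfies $\sum_C\min(n_{Ca},n_{Cb})\ge\gamma N$ for a fixed $\gamma>0$. In the limit above, $m^*$ known classes give residual tending to zero. Fewer leave normalized residual at least $\gamma-o(1)$, for any fixed $k$ and $\rho$. If $\rho$ is prescribed and $k\ge c+2$, then $m^*+2$ classes suffice in the regime $\tau_s^2\ll\tau_c\ll\tau_s$.

Approximating $\mathrm{OPT}_m$ to inverse-polynomial accuracy is NP-hard. Given a graph with $q$ edges and no isolated vertices, create $L$ two-view shapes for each edge. Then $p\le1/L$. Moreover, $\nu_m=0$ if there is a vertex cover of size $m$, and $\nu_m\ge1/(2q)$ otherwise. Corollary 5.3 with $k=c$ and $\delta=1/(5q)$ separates these cases with polynomial $L$.

We now drop all of (A1)–(A6).

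**Theorem 5.4 (Exact minimax residual).** *Fix $0\le m<c$, $k\ge m+1$ and $\rho>0$. Over all connected unlabeled graphs with $c$ equally large novel classes,*

$$\sup\ \mathrm{OPT}_m=1-\frac{m+1}c .$$

**Interpretation of Theorem 5.4.** In the worst case, each known class removes exactly one novel class's share of the residual. Neither a wider representation nor a larger supervised weight improves this rate. The proof is in Appendix C.

**Residual and probing error.** Our lower bounds concern the residual, and have no analogue for unrestricted linear probing. By Lemma C.1, on any connected graph one specially designed known class brings both $\mathbf 1$ and the numerical code $x\mapsto y(x)$ arbitrarily close to the span of $U^*$, with $k=2$. The scores $a\,y(x)-a^2/2$ are uniquely maximized at $a=y(x)$, so the probing error becomes zero. The residual requires every class indicator to be linearly recoverable, which excludes this encoding.

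## 6. Conclusion

When a many-valued nuisance attribute dominates, the number of known classes that NSCL needs is the vertex cover number of the confusion graph. Smaller budgets leave the uncovered mass $\nu_m$ as residual. These are population results, and the constructions use knowledge of the novel classes. We have not optimized the rate $(kp)^{1/8}$. For a prescribed small $\rho$, our bounds on the required number of known classes differ by two.

# Appendix

For a symmetric matrix $X$, let $\lambda_j(X)$ be its $j$-th largest eigenvalue, and let $X_+=(X+|X|)/2$. Unmarked matrix norms are operator norms. We use the following inequality for $r,s\ge0$:

$$0\le t\le1\ \text{ and }\ t\le r+s\quad\Longrightarrow\quad t^2\le r^2+2s. \tag{4}$$

It is immediate if $t\le r$. Otherwise $t^2-r^2=(t-r)(t+r)\le2s$.

## A. Rounding Label Directions to Colors

**Lemma A.1.** *Let $E\in\mathbb R^{c\times(c-m)}$ have orthonormal columns, and let $r_1,\dots,r_c$ be its rows. For any lines $L_C$ through the origin of $\mathbb R^{c-m}$,*

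$$\sum_C\sum_a n_{Ca}\operatorname{dist}(r_a,L_C)^2\ge N\nu_m .$$

*Proof.* Write $E_F$ for the rows of $E$ indexed by $F$. Draw a set $\Omega$ of $c-m$ colors with probability $\det(E_\Omega)^2$. By the Cauchy–Binet formula, these probabilities sum to one, and

$$\Pr[\Omega\cap F=\emptyset]=\det(E_{F^c}^\top E_{F^c})=\det(I-E_F^\top E_F).$$

Taking $F=\{a\}$ gives $\Pr[a\in\Omega]=\|r_a\|^2$. For general $F$, the eigenvalues of $E_F^\top E_F$ lie in $[0,1]$, so the determinant is at most $1-\|E_F\|^2$. Every unit vector $z$ therefore satisfies

$$\sum_{a\in F}\langle r_a,z\rangle^2\le\Pr[\Omega\cap F\ne\emptyset].$$

Let $z$ span $L_C$, take $F=\{a:n_{Ca}>t\}$, and integrate over $t\ge0$. This gives

$$\sum_a n_{Ca}\langle r_a,z\rangle^2\le\mathbb E\max_{a\in\Omega}n_{Ca}.$$

Hence

$$\sum_a n_{Ca}\operatorname{dist}(r_a,L_C)^2\ge\mathbb E\Big[\sum_{a\in\Omega}n_{Ca}-\max_{a\in\Omega}n_{Ca}\Big].$$

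Sum over $C$ and apply (2) with $J=\Omega^c$. ∎

## B. Proof of Theorem 5.1

Put $\chi=\Xi(kp)^{1/8}$. Since $\tau_s\le1$ and $\nu_m\le1$, the theorem is trivial unless $\chi<1/13$. Assume this, so that in particular $kp\le1/4$.

Let $S^0$ keep only the entries of $S$ within shapes, and put $B^0=\Lambda S^0\Lambda$. By (A1) and Gershgorin's theorem, $S,S^0\succeq I/2$ on $\mathcal X_u$. By (A3), $\|S-S^0\|\le\tau$. Thus

$$B\preceq(1+2\tau)B^0,\qquad B^0\preceq(1+2\tau)B. \tag{5}$$

Set $\theta=\sigma_{k+1}$ and $\theta_0=(1+2\tau)\theta$. The average degree on $\mathcal X_u$ is at most $1+m\rho$, so at least $N/2$ unlabeled views have degree at most $2(1+m\rho)$. Since $pN\ge1$, we have $k+1\le2kpN\le N/2$. Together with $\dot A\succeq B$, and $B\succeq\Lambda^2/2$ on $\mathcal X_u$, this gives

$$\theta\ge\frac1{4(1+m\rho)}. \tag{6}$$

Call a shape *regular* if its block of $B^0$ has norm at most $\theta_0$. By (5), $\lambda_{k+1}(B^0)\le\theta_0$, so at most $k$ shapes are not regular. Let $H$ be their union and let $R=\mathcal X_u\setminus H$. Then $|H|\le kpN$.

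### B.1 All but $m$ Directions Have Low Energy

**Lemma B.1.** *Let $v\in\operatorname{ran}V^*$ satisfy $G^\top v=0$, and let $v_u$ be its restriction to $\mathcal X_u$. Then*

$$\|v_R\|^2-\theta_0^{-1}v_R^\top B^0_{RR}v_R\le(4\tau+34\chi^2)\|v_u\|^2 .$$

*Proof.* Let $\tilde B=B_{RR}\oplus B_{HH}\oplus0$, where the last block is on $\mathcal X_l$. By (A4), the row sums of $S_{RH}$ are at most $kp$. Its column sums are at most one. As $w\ge1$ on $\mathcal X_u$, we get $\|B-\tilde B\|\le\sqrt{kp}$.

Let $Q$ project onto the eigenvectors of $B_{HH}$ with eigenvalue above $\theta$, extended by zero outside $H$. The $\mu_i$ are nonnegative and $\sum_i\mu_i(x)\le w_x$. Hence every row of $\Lambda G$ has norm at most $(\rho N)^{-1/2}$, and

$$\|QG\|\le\theta^{-1}\|B_{HH}G_H\|\le\theta^{-1}\|(\Lambda G)_H\|_F\le\theta^{-1}\sqrt{kp/\rho}.$$

Compare the matrices

$$X=\dot A-\theta I,\qquad X'=\tilde B-\theta I+(I-Q)GG^\top(I-Q).$$

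By (6),

$$\|X-X'\|\le\eta:=\sqrt{kp}+2\theta^{-1}\sqrt{kp/\rho}\le8\,\Xi\sqrt{kp}<1.$$

Since $\|X\|\le1$, it follows that $\|X^2-X'^2\|\le3\eta$. Positive semidefinite matrices satisfy $\|P_1^{1/2}-P_2^{1/2}\|\le\|P_1-P_2\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Therefore

$$\|X_+-X'_+\|\le\tfrac12(\eta+\sqrt{3\eta})\le2\sqrt\eta .$$

The matrix $X'$ commutes with $Q$ and equals $B_{HH}-\theta I$ on its range. Thus $X'_+\succeq(B_{HH}-\theta I)_+$, extended by zero. Also $Xv=X_+v$, because $v\in\operatorname{ran}V^*$. Using $G^\top v=0$, we obtain

$$v^\top(\tilde B-\theta I)v\ \ge\ v^\top X_+v-\eta\|v\|^2\ \ge\ v_H^\top(B_{HH}-\theta I)v_H-3\sqrt\eta\,\|v\|^2 .$$

Cancel the terms on $H$ and divide by $\theta$. Writing $v_l$ for the restriction to $\mathcal X_l$, and $\zeta=3\sqrt\eta/\theta$, we get

$$\|v_R\|^2-\theta^{-1}v_R^\top B_{RR}v_R+\|v_l\|^2\le\zeta\big(\|v_u\|^2+\|v_l\|^2\big).$$

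By (6), $\zeta\le34\chi^2<1$, so both terms in $v_l$ may be dropped. Now (5) gives

$$\theta_0^{-1}v_R^\top B^0_{RR}v_R\ge\frac{\|v_R\|^2-\zeta\|v_u\|^2}{(1+2\tau)^2}\ge(1-4\tau)\|v_R\|^2-\zeta\|v_u\|^2 .$$

This proves the lemma. ∎

### B.2 Low Energy Leaves One Direction per Shape

**Lemma B.2.** *For each regular shape $C$, there are positive vectors $\phi,\omega\in\mathbb R^C$ with $\sum_x\omega_x\le|C|$ such that, for all $v\in\mathbb R^C$,*

$$\tau_s\min_{t\in\mathbb R}\sum_{x\in C}\frac{(v_x-t\phi_x)^2}{\omega_x}\le\|v\|^2-\theta_0^{-1}v^\top B^0_{CC}v .$$

*Proof.* Let $\phi>0$ be the Perron eigenvector of $B^0_{CC}$, with eigenvalue $\lambda\le\theta_0$. Put $f=\Lambda\phi$, let $\bar f$ be its average on $C$, and set $\omega_x=(S^0f)_x/\bar f$. The column sums of $S^0$ are at most one, so $\sum_x\omega_x\le|C|$. The eigenvector equation gives

$$\lambda\phi_x^2=f_x(S^0f)_x=\bar f f_x\omega_x.$$

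Write $h_x=v_x/\phi_x$ and $t=\sum_xf_xh_x/\sum_xf_x$. Expanding the square and then using (A2),

$$\begin{aligned}
v^\top(\lambda I-B^0_{CC})v&=\frac12\sum_{x,x'\in C}S_{xx'}f_xf_{x'}(h_x-h_{x'})^2\\
&\ge\tau_s\bar f\sum_xf_x(h_x-t)^2=\lambda\tau_s\sum_x\frac{(v_x-t\phi_x)^2}{\omega_x}.
\end{aligned}$$

Divide by $\lambda$, and use $\lambda\le\theta_0$ and $B^0_{CC}\succeq0$. ∎

### B.3 Completing the Proof

Let $M$ attain the residual and put $\hat Y=U^*M$. This is an orthogonal projection of $Y$, so $\|\hat Y\|_F^2\le N$. The matrix $G^\top V^*M$ has size $m\times c$. Choose $E\in\mathbb R^{c\times(c-m)}$ with orthonormal columns in its kernel.

Lemma B.1 applies to each column of $V^*ME$. Apply Lemma B.2 to these columns on each regular shape $C$, and collect the minimizing scalars in a vector $t_C\in\mathbb R^{c-m}$. Let $L_C$ be a line through the origin containing $t_C$. For the other shapes, choose $L_C$ arbitrarily.

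For $x\in C\subset R$, let $s_x$ be the distance from row $x$ of $\hat YE$ to $L_C$. Since $\phi_xt_C\in L_C$, summing over columns and shapes gives

$$\sum_{x\in R}\frac{s_x^2}{\omega_x}\le\frac{4\tau+34\chi^2}{\tau_s}\,N.$$

As $\sum_{x\in R}\omega_x\le N$, Cauchy–Schwarz yields $\sum_{x\in R}s_x\le N\sqrt{(4\tau+34\chi^2)/\tau_s}$.

Row $x$ of $YE$ is $r_{y(x)}$, which has norm at most one. By the triangle inequality and (4),

$$\operatorname{dist}(r_{y(x)},L_C)^2\le\|(YE-\hat YE)_x\|^2+2s_x\qquad(x\in C\subset R).$$

For $x\in H$, the left side is at most one. Sum over all views and apply Lemma A.1:

$$N\nu_m\le\mathcal R(U^*)+2N\sqrt{\frac{4\tau+34\chi^2}{\tau_s}}+kpN .$$

Since $kp\le\chi$ and $2\sqrt{34}+1<13$, Theorem 5.1 follows. ∎

## C. Planting Features and the Proof of Theorem 5.4

**Lemma C.1.** *Consider a connected graph as in (1), possibly with no known classes, and vectors $v_1,\dots,v_r\in\mathbb R^{\mathcal X_u}$. One can add $r$ known classes, depending on $t>0$, so that as $t\to0$:*

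1. *the new normalized adjacency matrix tends to $\dot A\oplus I_r$;*
2. *for $k\ge r+1$, the distances from $v_1,\dots,v_r$ and $\sqrt w|_{\mathcal X_u}$ to the new $\operatorname{ran}U^*$ tend to zero.*

*Proof.* Let $W=\operatorname{diag}(w)^{-1}A$ be the random walk on the old graph. Extend $v_i$ by zero, and let $h_i$ be a positive multiple of $\Lambda v_i$ with $\|h_i\|_\infty\le1/2$. Since $w^\top(I-W)=0$, the vector

$$\psi_i(x)=\frac{w_x}{\|w\|_1}\Big(1+\big((I-W)h_i\big)_x\Big)$$

is a probability distribution. Give the $i$-th new class the distribution $(1-t)\mathbf e_{z_i}+t\psi_i$, where $z_i$ is a new view and $\mathbf e_{z_i}$ is its indicator. The first claim is immediate.

The new walk $W(t)$ is analytic near zero, with $W(0)=W\oplus I_r$. By connectedness, the eigenvalue one of $W(0)$ has multiplicity $r+1$. The spectral projection $P(t)$ for the corresponding group of eigenvalues is analytic, being a contour integral of the resolvent. For small $t$, the space $\operatorname{diag}(w(t))^{1/2}\operatorname{ran}P(t)$ is the top $(r+1)$-dimensional eigenspace of the normalized adjacency matrix. Also $\mathbf 1\in\operatorname{ran}P(t)$.

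Differentiate $W(t)P(t)=P(t)W(t)$ at zero and apply the result to $\mathbf e_{z_i}$:

$$(I-W(0))P'(0)\mathbf e_{z_i}=(I-P(0))W'(0)\mathbf e_{z_i}.$$

Put $b=\rho N/\|w\|_1$. On the old vertices, $W'(0)\mathbf e_{z_i}=b(\mathbf 1+(I-W)h_i)$, and $I-P(0)$ removes the constant term and fixes the other. Since the kernel of $I-W$ consists of the constants, we conclude that

$$P(t)\mathbf e_{z_i}=t\,(bh_i+b_i\mathbf 1)+O(t^2)$$

on the old vertices, for some scalar $b_i$. Subtract $tb_i\mathbf 1$, divide by $tb$, multiply by $\sqrt{w(t)}$, and restrict to $\mathcal X_u$. The resulting vector lies in $\operatorname{ran}U^*$ and converges to a positive multiple of $v_i$. Likewise, $\sqrt{w(t)}|_{\mathcal X_u}\to\sqrt w|_{\mathcal X_u}$. ∎

*Proof of Theorem 5.4.* For the upper bound, apply Lemma C.1 to the unlabeled graph and the vectors $y_1,\dots,y_m$. In the limit we fit these indicators exactly. We also obtain the indicator of the union of the remaining colors, since $w=\mathbf 1$. Predict each remaining $y_a$ by $1/(c-m)$ times this indicator. The total squared error is $N(c-m-1)/c$.

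For the lower bound, take the color–shape model in which every shape contains each color once. Its graph is connected, $\nu_m=(c-m-1)/c$, and $p$ is the reciprocal of the number of shapes. In Theorem 5.1, fix $\tau_s$ and let $\tau_c$ and $p$ tend to zero. ∎

## D. Proof of Theorem 5.2

### D.1 Common Preparation

Fix an optimal set $J$ in (2) and a number $\delta\in(0,1)$. Assign each shape to one of its most frequent colors outside $J$. For $a\notin J$, let $K_a$ consist of the views of color $a$ in shapes assigned to $a$. Discard $K_a$ if $|K_a|<\delta n_a$.

Let $K$ be the union of the $d\le c-m$ retained sets, and let $\mathcal K$ be the span of their indicators. Let $Z$ consist of the unlabeled views outside $K$ whose colors are not in $J$. Then $|Z|\le(\nu_m+\delta)N$.

**Reduction.** Suppose that each $y_i$ with $i\in J$, and each retained $\mathbf 1_{K_a}$, is within $\xi$ times its norm of $\operatorname{ran}U^*$. These vectors are the nonzero columns of $Y$ after its rows in $Z$ are set to zero. Hence $\sqrt{\mathcal R(U^*)/N}\le\sqrt{\nu_m+\delta}+\xi$, and (4) gives

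$$\mathcal R(U^*)/N\le\nu_m+\delta+2\xi. \tag{7}$$

**Choosing degrees on $K$.** Let $\tilde S=\bigoplus_aS_{K_aK_a}$. Views in different sets $K_a$ differ in both color and shape, so $\|S_{KK}-\tilde S\|\le\tau_0$.

The function $\frac12s^\top\tilde Ss-\sum_x\ln s_x$ attains a minimum on the positive orthant. At that point, $s_x(\tilde Ss)_x=1$ for every $x$. Put $\lambda=1-\epsilon$. By (A1), $s_x^2<1/\lambda$. Since $1\le s_x\max_{x'}s_{x'}$, we also have $s_x^2\ge\lambda$. In both constructions we arrange that

$$w_x=\frac1{\lambda s_x^2}\in(1,\,1+4\epsilon]\qquad(x\in K).$$

The matrix $\hat S=\operatorname{diag}(s)\tilde S\operatorname{diag}(s)$ is symmetric and stochastic. By (A5), its entries on $K_a$ are at least $\frac34\tau_c\delta/|K_a|$. Subtracting this constant from each block shows that $\hat S\preceq(1-\frac34\tau_c\delta)I$ on $\mathcal K^\perp$. Thus $B_K:=\Lambda\tilde S\Lambda=\lambda\hat S$ satisfies

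$$B_K=\lambda I\ \text{ on }\mathcal K,\qquad B_K\preceq(\lambda-\Delta)I\ \text{ on }\mathcal K^\perp,\qquad\Delta:=\tau_c\delta/2. \tag{8}$$

**Approximate eigenvectors.** Suppose $e<\Delta$, $\lambda'\ge\lambda$ and $\sigma_{k+1}\le\lambda-\Delta+e$. Expansion in an eigenbasis of $\dot A$ shows that

$$\|(\dot A-\lambda'I)v\|\le e\|v\|\quad\Longrightarrow\quad\operatorname{dist}(v,\operatorname{ran}V^*)\le\frac e{\Delta-e}\|v\|. \tag{9}$$

### D.2 Proof of Part (a)

Put $e=\tau_0+5\rho^{-1/4}$ and $\delta=4\sqrt{e/\tau_c}$. The claim is trivial unless $e/\tau_c<1/36$. We may therefore assume $\delta<1$ and $\rho\ge16$. Note that $e/\Delta=\delta/8$.

Let $b$ be the vector equal to $w_x-1$ on $K$, to $\sqrt\rho$ on $Z$, and to zero elsewhere. Then $\|b\|_1\le\sqrt\rho N$. For each $i\in J$, introduce a view $z_i\in\mathcal X_l$ and the known class

$$\mu_i=\frac{\rho N}{2n_i}\,y_i+\frac bm+\Big(\frac{\rho N}2-\frac{\|b\|_1}m\Big)\mathbf e_{z_i}.$$

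These vectors are nonnegative, have mass $\rho N$, and give the prescribed degrees on $K$. Every other unlabeled view has degree at least $\sqrt\rho$. Extending $B_K$ by zero, we therefore have

$$\|B-B_K\|\le\tau_0+2\rho^{-1/4}.$$

Let $\tilde g_i$ be the restriction of $g_i$ to color $i$ together with $z_i$, and let $\tilde G$ have these columns. They have disjoint supports, and

$$\|G-\tilde G\|_F^2\le\frac{\|b\|_1}{m\rho N}\le\rho^{-1/2},\qquad 1-\rho^{-1}-\rho^{-1/2}\le\|\tilde g_i\|^2\le1 .$$

Thus $\|GG^\top-\tilde G\tilde G^\top\|\le2\rho^{-1/4}$. Moreover, $\tilde G\tilde G^\top$ is within $\rho^{-1/4}$ of the orthogonal projection $\Pi$ onto its range. Altogether,

$$\|\dot A-(B_K+\Pi)\|\le e.$$

The matrix $B_K+\Pi$ has eigenvalue one on the $\tilde g_i$ and eigenvalue $\lambda$ on $\mathcal K$. Its other eigenvalues are at most $\lambda-\Delta$. Since $m+d\le k$, Weyl's inequality gives $\sigma_{k+1}\le\lambda-\Delta+e$. By (9), each $\tilde g_i$ and each retained $\mathbf 1_{K_a}$ is within relative distance $\delta/7$ of $\operatorname{ran}V^*$.

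The unlabeled part of $\tilde g_i$ is a multiple of $y_i$. Its squared norm is $\frac12(1-1/w_x)\ge4/9$, where $x$ is any view of color $i$. Hence (7) applies with $\xi=3\delta/14$, giving

$$\mathcal R(U^*)/N\le\nu_m+\tfrac{10}7\delta\le\nu_m+6\sqrt{e/\tau_c}.\qquad∎$$

### D.3 Proof of Part (b)

Put $b_0=\min(\rho,1)/2$, $e=\tau_0+3\epsilon^2/b_0$ and $\delta=(e/\tau_c)^{1/3}$. The claim is trivial unless $\delta<1/6$. Since $\tau_c\le\epsilon$, we may then assume $\epsilon\le b_0/648$. Note that $e/\Delta=2\delta^2$.

Start with one known class. On $\mathcal X_u$, let $\mu_0$ equal $w_x-1$ on $K$ and $b_0$ elsewhere. This uses mass at most $b_0N\le\rho N/2$. Place the remaining mass on one view in $\mathcal X_l$. The resulting graph is connected, because $\mu_0$ is positive everywhere.

The block of $B$ outside $K$ has norm at most $(1+b_0)^{-1}\le1-2b_0/3$. The block joining $K$ to its complement has norm at most $\epsilon$. The inequality $2\epsilon rs\le(3\epsilon^2/b_0)r^2+(b_0/3)s^2$ therefore gives

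$$B\preceq(B_K+eI)\oplus(1-b_0/3)I .$$

We have $1-b_0/3\le\lambda-\Delta$, and $v^\top Bv\ge(\lambda-e)\|v\|^2$ for $v\in\mathcal K$. By (8) and the min–max principle, the top $d$ eigenvalues of $B$ lie in $[\lambda-e,\lambda+e]$, and the rest are at most $\lambda-\Delta+e$.

Let $\mathcal Q$ be the span of the top $d$ eigenvectors of $B$. It is supported on $\mathcal X_u$. A unit vector $v\in\mathcal K$ satisfies

$$\lambda-e\le v^\top Bv\le\lambda+e-\Delta\operatorname{dist}(v,\mathcal Q)^2,$$

so $\operatorname{dist}(v,\mathcal Q)\le\sqrt{2e/\Delta}=2\delta$.

Here $\dot A=B+g_0g_0^\top$. Interlacing gives $\sigma_{d+2}\le\lambda-\Delta+e$. Every $q\in\mathcal Q$ orthogonal to $g_0$ satisfies $\|(\dot A-\lambda I)q\|\le e\|q\|$.

Now use Lemma C.1 to add $m+1$ known classes, planting the $y_i$ with $i\in J$ and the projection of $g_0$ onto $\mathcal Q$. The new matrix tends to $\dot A\oplus I_{m+1}$. Since $k\ge c+2\ge d+m+2$, its $(k+1)$-th eigenvalue is at most $\lambda-\Delta+e+o(1)$.

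Apply (9), with $e+o(1)$ in place of $e$, to the vectors of $\mathcal Q$ orthogonal to $g_0$. The remaining direction of $\mathcal Q$, if there is one, has been planted. Thus every unit vector of $\mathcal Q$ is within $e/(\Delta-e)+o(1)\le\delta/2+o(1)$ of $\operatorname{ran}U^*$.

Consequently, (7) applies with $\xi=5\delta/2+o(1)$. Letting $t\to0$ gives $\mathrm{OPT}_{m+2}\le\nu_m+6\delta$. ∎
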